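\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\e{\varepsilon}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\M{{\cal M}}
\def\T{{\cal T}}
\def\LL{{\cal L}}
\def\EE{{\cal E}}
\def\Ind{{\mathbb I}}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{The number of mutual funds needed for near optimal investment in diffusion markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider possibly incomplete markets driven by Wiener processes, with a bounded time integral of the squared market price of risk. We show that $\exp(C\log^2(1/\e)\log\log(1/\e))$ mutual funds contain $\e$-optimal strategies for all investors whose relative risk aversion lies between two given positive constants. The constant $C$ depends only on these three bounds. It does not depend on the number of stocks or factors, and no Markov property or smoothness of the coefficients is assumed. We also show that there is no universal polynomial bound: for every $A$, there is a range of small risk aversions for which some markets require $\e^{-A}$ funds. The upper bound rests on a dimension free estimate for the entropy of martingale transforms.
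\end{abstract}

\section{Introduction}

We consider investors who maximize the expected utility of terminal wealth in a continuous time market with a bank account and $n$ stocks. They agree on the model and differ in their utility functions. We ask how many mutual funds must be offered so that each of them loses at most $\e$ by trading the funds instead of the stocks.

The classical results concern exact optimality. One risky fund is enough for non-random coefficients (Merton (1971), Khanna and Kulldorff (1999)). Dokuchaev (2014) treated coefficients independent of the noise that drives the stocks. Schachermayer {\em et al} (2009) related the one fund property to the replicability of options on the log-optimal portfolio. They also showed that, under mild regularity, a class of investors shares one fund in all Brownian markets only if it reduces to a single power or logarithmic utility. Separation under restrictions on the preferences was studied by Cass and Stiglitz (1970) and Dybvig and Liu (2018); for restrictions on the returns, see Framstad (2026) and the references there. Losses from approximate separation for parametric utilities were studied by Franke and Graf (2011) and Balter and Schweizer (2021).

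Random investment opportunities create a demand for hedging funds, one for each state variable in Merton (1973). Our starting point is Dokuchaev (2011). He proved that, in an incomplete Markov model with $m$ factors correlated with the stocks, $\min(m+1,n)$ funds contain near optimal strategies for a very wide class of utilities. He proposed to view the number of funds as the dimension of the market. His bound is independent of $\e$, but it gives no reduction when there are as many factors as stocks, and it does not cover general path dependent coefficients.

In this paper, we bound this dimension, at a given accuracy, without any factor structure. We assume that the filtration is Brownian, that the integral of the squared market price of risk is bounded, and that the relative risk aversion is bounded away from zero and infinity. The last assumption is the one used by Kramkov and S\^{\i}rbu (2006), and it is stronger than the assumptions on utilities in Dokuchaev (2011). It still leaves an infinite dimensional class, whose nets have size exponential in a power of $1/\e$. So one fund for each type of investor is very wasteful. We prove that a quasi-polynomial number of funds is enough (Theorem \ref{ThUp}). In the other direction, no power of $1/\e$ works for all ranges of risk aversion (Theorem \ref{ThLow}).

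The difficulty comes from incompleteness. In a complete market, all optimal payoffs are functions of one random variable, the state price density. In an incomplete market, each investor has a different pricing measure, which depends nonlinearly on the utility. We compute the optimal payoffs of all investors at once by $O(\log(1/\e))$ martingale transforms and elementary operations. We then show that each transform increases the information needed to describe the whole family almost linearly, whatever the number of investors (Theorem \ref{ThT}). Finally, continuous trading can hedge claims on $e^h$ scenarios with a number of funds proportional to $h$.

\section{Model setting}

Let $w$ and $\widehat w$ be independent standard Wiener processes in $\R^n$ and $\R^N$, $N\ge0$, on $[0,T]$. Let $\F_t$ be their augmented filtration. All integrands and coefficients are progressively measurable. We use the bank account as numeraire. The discounted stock prices satisfy
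\[
dS_i(t)=S_i(t)\Bigl(\widetilde a_i(t)dt+\sum_{j=1}^n\sigma_{ij}(t)dw_j(t)\Bigr),\qquad i=1,\dots,n,
\]
where $\sigma(t)$ is invertible and $\int_0^T|\sigma(t)|^2dt<\infty$ a.s. Let $\theta=\sigma^{-1}\widetilde a$. Our only further assumption is that, for a constant $\Lambda$,
\begin{equation}\label{Lam}
\int_0^T|\theta(t)|^2dt\le\Lambda\quad\hbox{a.s.}
\end{equation}
We write $\EE$ for the stochastic exponential and set $Z=\EE(-\int\theta^\top dw)_T$.

\subsubsection*{Wealth and strategies}
A strategy $\pi(t)\in\R^n$ lists the discounted amounts held in the stocks. Its discounted wealth is
\[
X(t)=1+\int_0^t\pi^\top\sigma\,(\theta\,ds+dw).
\]
Let $\Sigma$ be the class of strategies with $\int_0^T|\sigma^\top\pi|^2dt<\infty$ a.s.\ and $X\ge0$. A {\em fund} is a progressively measurable process $\M(t)\in\R^n$. As in Dokuchaev (2011), $\Sigma_{\M_1,\dots,\M_\mu}$ is the set of $\pi\in\Sigma$ of the form $\sum_k\nu_k(t)\M_k(t)$ with scalar processes $\nu_k$.

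\section{The main result}

For $0<\alpha\le\beta<\infty$, let $\U(\alpha,\beta)$ be the set of $U\in C^2(0,\infty)$ such that $U'>0$,
\[
\alpha\le-\frac{xU''(x)}{U'(x)}\le\beta\quad\hbox{for all }x>0,\qquad U(1)=0,\quad U'(1)=1.
\]
Set $V_U(\pi)=\E U(X(T))$, with $U(0)=U(0+)$. An investor with initial wealth $x_0$ is covered by the utility $(U(x_0x)-U(x_0))/(x_0U'(x_0))$, which belongs to the same class.

\begin{definition}
For a given market and a given class $\U(\alpha,\beta)$, let $\mu(\e)$ be the least $\mu$ for which there are funds $\M_1,\dots,\M_\mu$ such that
\[
\sup_{\pi\in\Sigma_{\M_1,\dots,\M_\mu}}V_U(\pi)\ge\sup_{\pi\in\Sigma}V_U(\pi)-\e\qquad\hbox{for all }U\in\U(\alpha,\beta).
\]
\end{definition}

\begin{theorem}\label{ThUp}
There is a constant $C=C(\alpha,\beta,\Lambda)$ such that, for every market of Section 2 and every $\e\in(0,1/16]$,
\[
\mu(\e)\le\exp\bigl(C\log^2(1/\e)\log\log(1/\e)\bigr).
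\]
\end{theorem}

\begin{theorem}\label{ThLow}
For any $A,\Lambda,T>0$, there is $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$. Then, for every sufficiently small $\e$, there is a market with $\sigma=I$, $N=1$ and $|\theta(t)|^2\le\Lambda/T$ in which
\[
\mu(\e)\ge\e^{-A}\qquad\hbox{for the class }\U(\alpha,2\alpha).
\]
\end{theorem}

The main step towards Theorem \ref{ThUp} is a statement about martingales. Let $W$ be a Wiener process of any finite dimension, with its augmented filtration. Let $O(t)$ be a progressively measurable square matrix with operator norm at most one. For a square integrable vector $\xi=\E\xi+\int_0^Tz\,dW$ in $\R^d$, define its {\em transform} by $\T\xi=\int_0^TzO\,dW$. Set
\[
\LL(x)=\exp\sqrt{\log x\,\log\log x},\qquad x\ge16.
\]

\begin{theorem}\label{ThT}
There is an absolute constant $C$ with the following property. Let $h\ge1$ and $0<\eta<1$. If $|\xi|\le1$ and $\xi$ takes at most $e^h$ values, then $\E|\T\xi-\xi'|^2\le\eta^2$ for some $\xi'$ that takes at most $e^{h'}$ values, where
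\[
h'=h\,\eta^{-7}\LL(16h/\eta)^C.
\]
\end{theorem}

For fixed $\eta$, this gives $h'=h^{1+o(1)}$ in every dimension, although $O$ may depend on the past in an arbitrary way. The exponent matters here. A bound of order $h^2$, applied $\log(1/\e)$ times, would give only an exponential number of funds.

\section{The implications of Theorems \ref{ThUp} and \ref{ThLow}}

The proof identifies the funds. It constructs one random variable $J$, a list of scenarios, with quasi-polynomial entropy. Let $p_j(t)=\P(J=j|\F_t)$ and $dp_j=\varphi_j^\top dw+\widehat\varphi_j^\top d\widehat w$. The matrix
\begin{equation}\label{Fisher}
\Gamma(t)=\sum_{j:\,p_j(t)>0}\frac{\varphi_j(t)\varphi_j(t)^\top}{p_j(t)}
\end{equation}
measures how much the current stock returns reveal about $J$. One fund is the log-optimal portfolio $(\sigma\sigma^\top)^{-1}\widetilde a$. The others are $(\sigma^\top)^{-1}v_i$, where $v_i(t)$ are the leading eigenvectors of $\Gamma(t)$. They take the place of the factor hedging funds of Dokuchaev (2011).

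In terms of the number $k$ of funds, Theorem \ref{ThUp} bounds the loss by $\exp(-c\sqrt{\log k/\log\log k})$ for large $k$. Theorem \ref{ThLow} shows that no bound $C(\alpha,\beta,\Lambda)k^{-r}$ holds with a universal $r>0$, even for bounded coefficients and one non-hedgeable Wiener process.

\subsubsection*{Some examples}
\begin{example}{\rm
Let each stock have its own volatility factor, correlated with its returns. The factor count then gives $n$ funds. If (\ref{Lam}) holds with the same $\Lambda$ as $n$ grows, then $\mu(\e)$ stays bounded for each $\e$ and each class $\U(\alpha,\beta)$.}
\end{example}
\begin{example}{\rm
Let $\widetilde a$ and $\sigma$ depend on the whole past of $(w,\widehat w)$, for instance through delays or fractional kernels. There need not be any finite Markov system of factors. Theorem \ref{ThUp} applies as long as (\ref{Lam}) holds.}
\end{example}

\section{Proofs}

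The letters $c,C$ denote positive constants that may change from line to line. In Sections \ref{SAux} and \ref{ST}, they are absolute.

\subsection{Some auxiliary results}\label{SAux}

Let $G$ be a standard Gaussian vector in $\R^d$, with law $\gamma$. The Gaussian width of a bounded set $S$ is $\wid S=\E\sup_{v\in S}\ip Gv$. The diameter of $S$ is at most $3\wid S$, and a finite subset of the unit ball has $\wid S\le\sqrt{2\log|S|}$. We use three classical facts.
\begin{itemize}
\item Sudakov's inequality: if $S$ contains $k$ points at mutual distances at least $t$, then $t\sqrt{\log k}\le C\wid S$ (Ledoux and Talagrand (1991), Section 3.3).
\item For a Borel set $K$, $\E\dist(G,K)^2\le2\log(1/\gamma(K))$. This is the transportation inequality of Talagrand (1996), applied to $\gamma$ conditioned on $K$.
\item Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)).
\end{itemize}

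In the next proof, Step 1 adapts the symmetrization of Milman and Pajor (2000). Step 2 adapts Pisier's argument for the logarithmic bound on the $K$-convexity constant; see Pisier (1989).

\begin{lemma}\label{LGeom}
Let $1\le p\le b$. Let $\nu$ be a probability measure on $\R^d$ with mean $\bar g$ and $d\nu/d\gamma\le e^b$. Let $v$ be a random vector such that, almost surely,
\[
|v|\le3b,\qquad\int e^{\ip{g-\bar g}v}\nu(dg)\le e^p.
\]
Then $v=v^{(1)}+v^{(2)}+v^{(3)}$, where the terms are Borel functions of $v$ and
\begin{itemize}
\item $v^{(1)}$ lies in a non-random subspace of dimension at most $56b$;
\item $v^{(2)}$ lies in a non-random finite set of width at most $C_0p\log(2b)$;
\item $\E|v^{(3)}|^2\le C_0p\log^2(2b)$.
\end{itemize}
Here $C_0\ge1$ is an absolute constant.
\end{lemma}

{\it Proof. Step 1: a large symmetric convex set.} The function $\psi(g)=\log\E e^{\ip gv}$ is convex and $3b$-Lipschitz. Let $X,X'$ be independent copies of $g-\bar g$ under $\nu$. Their relative entropy with respect to $\gamma$ is at most $b$, since centering decreases it. We have $\E e^{\psi(X)}\le e^p$, so $\E\psi^+(X)\le\log(1+e^p)\le2p$. Thus the convex function $\Psi=(b/p)\psi^+$ satisfies $\E\Psi(X)\le2b$. The function
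\[
q(z)=\int\exp\Bigl(-\Psi\Bigl(\frac{z+y}{\sqrt2}\Bigr)-\Psi\Bigl(\frac{z-y}{\sqrt2}\Bigr)\Bigr)\gamma(dy)
\]
is log-concave. The pair $X_\pm=(X\pm X')/\sqrt2$ has relative entropy at most $2b$ with respect to $\gamma\otimes\gamma$, and $\E X_+=0$. Apply Jensen's inequality, and then the Gibbs variational inequality with the conditional law of $X_-$ given $X_+$. This gives
\[
\log q(0)\ge\E\log q(X_+)\ge-2\E\Psi(X)-2b\ge-6b.
\]
Hence the closed symmetric convex set $K=\{y:\Psi(y/\sqrt2)+\Psi(-y/\sqrt2)\le7b\}$ has $\gamma(K)\ge e^{-6b}-e^{-7b}\ge e^{-7b}$. For $y\in K$, we have $\psi(y/\sqrt2)\le7p$.

{\it Step 2: removing a subspace.} Let $P$ be the nearest point map onto $K$, with Hermite expansion $P=\sum_kP_k$. This map is odd and is the gradient of $(|g|^2-\dist(g,K)^2)/2$. So $P_0=0$ and $P_1(g)=Qg$ with a symmetric matrix $Q$. With the Frobenius norm for matrices,
\[
|I-Q|^2+\sum_{k\ge2}\E|P_k(G)|^2=\E|G-P(G)|^2\le14b.
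\]
Let $E$ be the span of the eigenvectors of $Q$ with eigenvalues below $1/2$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then $\dim E\le56b$ and $Q^2\ge\Pi/4$.

By Bernstein's inequality, $|f'(0)|\le2m\max_{[-1/2,1/2]}|f|$ for polynomials $f$ of degree at most $m$. By the Hahn--Banach theorem, there is a signed measure $\varkappa$ on $[-1/2,1/2]$, of total variation at most $2m$, with $\int r^k\varkappa(dr)=\Ind_{\{k=1\}}$ for $0\le k\le m$. Mehler's formula gives
\[
\sum_kr^kP_k(g)=\E P\bigl(rg+\sqrt{1-r^2}\,G\bigr)\in K.
\]
Integrate against $\varkappa/(2m)$. The result lies in $K$, by symmetry and convexity. It differs from $Qg/(2m)$ by at most $2^{-m}\sqrt{14b}$ in $L_2(\gamma)$. For $m=\lceil C\log(2b)\rceil$, we obtain
\[
\E\psi\bigl(QG/(2\sqrt2m)\bigr)\le7p+3b\,2^{-m}\sqrt{7b}\le8p.
\]
The vector $QG$ has the law of $\Pi G/2$ plus an independent centered Gaussian vector. By Jensen's inequality,
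\begin{equation}\label{free}
\E\psi(\lambda\Pi G)\le8p,\qquad\lambda=1/(4\sqrt2m).
\end{equation}

{\it Step 3: sampling.} Let $S=\{v_1,\dots,v_k\}$ consist of $k=\lceil e^p\rceil+1$ independent copies of $\Pi v$. Note that $p\le\log k\le2p$. Bound a maximum by the logarithm of a sum of exponentials, and use (\ref{free}) and Jensen's inequality. This gives
\[
\lambda\wid S\le10p+\log\chi,\qquad\chi=\frac1k\sum_i\int e^{\lambda\ip g{v_i}-\psi(\lambda\Pi g)}\gamma(dg).
\]
Since $\E\chi=1$, we have $\E(\wid S)^2\le Cp^2/\lambda^2$.

Let $d_i=\min_{j\ne i}|v_i-v_j|$. The points with $d_i\ge t$ are $t$-separated. By Sudakov's inequality, all but $\sqrt k$ of the $d_i$ are at most $Cp^{-1/2}\wid S$. The others are at most $3\wid S$. Hence $k^{-1}\sum_id_i^2\le C(\wid S)^2/p$, and $\E d_k^2\le Cp/\lambda^2$ by symmetry. By Markov's inequality, some realization $S'$ of $\{v_1,\dots,v_{k-1}\}$ satisfies both
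\[
\wid S'\le Cp/\lambda,\qquad\E\dist(\Pi v,S')^2\le Cp/\lambda^2.
\]
Take $v^{(1)}=v-\Pi v$, and let $v^{(2)}$ be a point of $S'$ nearest to $\Pi v$. $\Box$

\subsection{The proof of Theorem \ref{ThT}}\label{ST}

In this subsection, $\F_t$ is the filtration of $W$. For a stopping time $\tau$, put $\T_\tau\xi=\int_\tau^TzO\,dW$. This operator commutes with non-random linear maps of $\R^d$ and with multiplication by indicators of events in $\F_\tau$. It annihilates $\F_\tau$-measurable vectors, and $\E(|\T_\tau\xi|^2|\F_\tau)\le\E(|\xi|^2|\F_\tau)$. We write $H$ for Shannon entropy.

Let $\bar b$ exceed a large absolute constant. Put $R=\LL(\bar b)$, $l=\log(2\bar b)$ and $\rho=R/(C_0l)$. Then $\rho\ge\sqrt R\ge2$.

\begin{lemma}\label{LRec}
Let $k\ge0$ be an integer and $0<b\le\min(\bar b,R\rho^k)$. Let $\tau\le\tau'\le T$ be stopping times, and let $A\in\F_\tau$, $\P(A)>0$. Let $\xi$ be $\F_{\tau'}$-measurable and take values, on $A$, in a finite set $S$ with $\wid S\le b$. Then, under $\P(\cdot|A)$, there are a random subspace ${\sf E}$ with countably many values and an $\F_{\tau'}$-measurable vector $\zeta$ such that
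\[
\T_\tau\xi-\zeta\in{\sf E},\qquad\E(\zeta|\F_\tau)=0,\qquad H({\sf E})+\E\dim{\sf E}+\E|\zeta|^2\le\Theta_kb.
\]
Here $\Theta_k=R^2(C_1l)^{k+1}$ with an absolute constant $C_1$.
\end{lemma}

{\it Proof.} All probabilities are conditional on $A$. If $b\le R$, take ${\sf E}=\{0\}$ and $\zeta=\T_\tau\xi$. Then $\E|\zeta|^2\le9b^2\le9Rb$. This covers $k=0$. We proceed by induction on $k$, and assume that $p=b/R>1$.

{\it A potential.} Let $K$ be the convex hull of $S$, let $s(g)=\max_{v\in S}\ip gv$, and put
\[
F(x)=\log\E e^{\ip Gx-s(G)},\qquad\Delta(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}.
\]
This is a Gaussian variant of the universal barrier of Nesterov and Nemirovskii (1994). The function $F$ is smooth and convex, and $-b\le F\le0$ on $K$. Moreover, $F(x)-|x|^2/2=\log\E e^{-s(G+x)}$ is concave, so $\Delta(y,x)\le|y-x|^2/2$. For $x\in K$, the probability measure $\nu_x=e^{\ip gx-s(g)-F(x)}\gamma(dg)$ has density at most $e^b$ and mean $\nabla F(x)$. It satisfies
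\begin{equation}\label{Breg}
\log\int e^{\ip{g-\nabla F(x)}{y-x}}\nu_x(dg)=\Delta(y,x).
\end{equation}

{\it Blocks.} By Sudakov's inequality, $K$ has a $\sqrt p$-net ${\cal N}\subset K$ with $\log|{\cal N}|\le Cb^2/p=CRb$. Let $M(t)=\E(\xi|\F_t)$, $\tau_0=\tau$ and $A_0=A$. On $A_i$, let $x_i\in{\cal N}$ be a point nearest to $M(\tau_i)$, and put
\[
\tau_{i+1}=\tau'\wedge\inf\{t\ge\tau_i:\Delta(M(t),x_i)\ge p\},\qquad A_{i+1}=A_i\cap\{\tau_{i+1}<\tau'\}.
\]
Outside $A_i$, put $\tau_{i+1}=\tau_i$. On $A_i$, we have $\Delta(M(\tau_i),x_i)\le p/2$. Since $M$ is continuous, $\Delta(M(\tau_{i+1}),x_i)\le p$ there, with equality on $A_{i+1}$. By optional stopping,
\[
\E\bigl[F(M(\tau_{i+1}))-F(M(\tau_i))\bigr]\ge p\P(A_{i+1})-\tfrac p2\P(A_i).
\]
The partial sums of the left hand side are at most $b=Rp$. Hence
\begin{equation}\label{blocks}
\sum_{i\ge0}\P(A_i)\le2R+2\le4R.
\end{equation}
In particular, there are finitely many blocks a.s., and $\T_\tau\xi=\sum_i\Ind_{A_i}\T_{\tau_i}v_i$, where $v_i=M(\tau_{i+1})-x_i$.

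{\it Induction.} Condition on an event $A_i\cap\{x_i=x\}\in\F_{\tau_i}$ of positive probability. By (\ref{Breg}), Lemma \ref{LGeom} applies to $v_i$ and $\nu_x$. The term $v_i^{(1)}$ lies in a subspace $E_{i,x}$ of dimension at most $56b$, and so does $\T_{\tau_i}v_i^{(1)}$. The term $v_i^{(2)}$ lies in a finite set of width at most $C_0pl=b/\rho$. The induction hypothesis, applied to it between $\tau_i$ and $\tau_{i+1}$, gives ${\sf E}_i$ and $\zeta_i$. Define
\[
{\sf E}=\sum_{i:\,A_i\ {\rm occurs}}(E_{i,x_i}+{\sf E}_i),\qquad\zeta=\sum_i\Ind_{A_i}\bigl(\zeta_i+\T_{\tau_i}v_i^{(3)}\bigr).
\]
Then $\T_\tau\xi-\zeta\in{\sf E}$. The terms of $\zeta$ are martingale differences for $(\F_{\tau_i})$, so their mean squares add.

The subspace ${\sf E}$ is determined by the symbols $(x_i,{\sf E}_i,\Ind_{A_{i+1}})$, listed for as long as $A_i$ occurs. Whether $A_i$ occurs is known from the earlier symbols. So the conditional entropy of the $i$th symbol is at most $\P(A_i)$ times its entropy given $A_i$. By the chain rule and (\ref{blocks}),
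\begin{align*}
H({\sf E})+\E\dim{\sf E}+\E|\zeta|^2
&\le4R\bigl(2\Theta_{k-1}b/\rho+\log(2|{\cal N}|)+56b+2C_0pl^2\bigr)\\
&\le(8C_0l\Theta_{k-1}+CR^2)\,b.
\end{align*}
This is at most $\Theta_kb$ if $C_1$ is large enough. $\Box$

\medskip
For $k=\lceil2\log\bar b/\log R\rceil$, the lemma applies with $b=\bar b$, and $\Theta_k\le\LL(\bar b)^{C_2}$ for an absolute $C_2$. Let $\xi$ be as in Theorem \ref{ThT}. Put $x=C_3h/\eta^2$ and $\bar b=x\LL(x)^{2C_2}$. If $C_3$ is large, then $\bar b\le x^2$, and hence $\Theta_k\le\LL(x)^{2C_2}$. Apply the lemma to $\bar b\xi/\sqrt{2h}$ on $[0,T]$, and scale back. We obtain a random subspace with
\[
\E\dist(\T\xi,{\sf E})^2\le2h\Theta_k/\bar b\le\eta^2,\qquad H({\sf E})+\E\dim{\sf E}\le Q:=x\LL(x)^{4C_2}.
\]
The Burkholder--Davis--Gundy inequalities for the Euclidean norm have dimension free constants. They give $\E|\T\xi|^4\le C$.

By Markov's inequality, the following hold outside an event of probability $C\eta^4$: $|\T\xi|\le1/\eta$, $\dim{\sf E}\le Q\eta^{-4}$, and the value taken by ${\sf E}$ has probability at least $\exp(-Q\eta^{-4})$. There are at most $\exp(Q\eta^{-4})$ such values. In each of them, choose an $\eta$-net of the ball of radius $1/\eta$, with at most $(3/\eta^2)^{Q\eta^{-4}}$ points. Let $\xi'$ be the point nearest to $\T\xi$ among all these points and the origin. Then $\E|\T\xi-\xi'|^2\le C\eta^2$, where the exceptional event is handled by the Cauchy--Schwarz inequality. The logarithm of the number of values of $\xi'$ is at most $CQ\eta^{-5}$. Replacing $\eta$ by $c\eta$ completes the proof. $\Box$

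\subsection{Reformulation with log-optimal portfolios}\label{SRef}

In Sections \ref{SRef}--\ref{SUp}, constants depend only on $(\alpha,\beta,\Lambda)$. By enlarging the class, we may assume that $\alpha\le1/2$ and $\beta\ge2$. We write $X$ for a terminal wealth $X(T)$.

Fix $U\in\U(\alpha,\beta)$. Then $U'(x)$ lies between $x^{-\alpha}$ and $x^{-\beta}$. By (\ref{Lam}), each moment of $1/Z$ is bounded in terms of $\Lambda$. Since $\E ZX\le1$, H\"older's inequality gives
\begin{equation}\label{mom}
\E X^{1-\alpha/2}\le C\qquad\hbox{for all admissible }X.
\end{equation}
Thus the value is finite, an equivalent martingale measure exists, and $U$ satisfies the Inada conditions. Also $\limsup_{x\to\infty}xU'(x)/U(x)\le1-\alpha$, because $x^\alpha U'(x)$ is non-increasing. Under these conditions, Theorem 2.2 of Kramkov and Schachermayer (1999) gives an optimal terminal wealth $X^*>0$ such that, with $Y^*=U'(X^*)$ and $D^*=X^*Y^*$,
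\begin{equation}\label{FOC}
\E XY^*\le y^*:=\E D^*<\infty\qquad\hbox{for all admissible }X.
\end{equation}
In particular, $\E Y^*\le y^*$. We have $D^*\le(X^*)^{1-\alpha}$ if $X^*\ge1$, and $D^*\le(Y^*)^{1-1/\beta}$ otherwise. Hence $y^*\le C+(y^*)^{1-1/\beta}$, so $y^*\le C$. For $t\ge1$, it follows that $\P(X^*<1/t)\le\P(Y^*\ge t^\alpha)\le Ct^{-\alpha}$. Also $D^*\ge t^{-\beta}$ when $1/t\le X^*\le t$. Together with (\ref{mom}), these bounds give
\begin{equation}\label{tails}
\E(D^*)^{1+c}\le C,\qquad\P(D^*<s)\le Cs^c\quad(s>0).
\end{equation}

Call a random variable $D$ a {\em weight} if it is $\F_T$-measurable and bounded away from zero and infinity. Write $D(t)=\E(D|\F_t)$ and $dD(t)=D(t)(z^\top dw+\widehat z^\top d\widehat w)$. Put
\begin{equation}\label{XD}
X^D=Z^{-1}\EE\Bigl(\int z^\top dw\Bigr)_T,\qquad Y^D=Z\,\EE\Bigl(\int\widehat z^\top d\widehat w\Bigr)_T.
\end{equation}
By It\^o's formula, $X^D$ is the terminal wealth of the strategy $\sigma^\top\pi=X(t)(\theta+z)$. Moreover, $\E XY^D\le1$ for all admissible $X$, and $X^DY^D=D/\E D$. So $X^D$ is log-optimal under the measure with density $D/\E D$.

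It is well known that $X^*$ is log-optimal under the density $D^*/y^*$; this measure is central in Kramkov and S\^{\i}rbu (2006). We approximate $D^*$ by a multiplicative iteration. As in Cover (1984), its progress is measured by a relative entropy. Let $k(t)=e^t-1-t$, and for $D>0$ let
\[
e(D)=\E\,D^*k\bigl(\log(D/D^*)\bigr).
\]

\begin{lemma}\label{LIter}
Let $\kappa=\max(1-\alpha,1-1/\beta)<1$. There is a function $f:\R^2\to\R$, $1$-Lipschitz in the maximum norm, such that every weight $D$ satisfies
\[
\E\,D^*k\bigl(\log(X^D/X^*)\bigr)\le e(D),\qquad e\bigl(\exp f(\log X^D,\log Y^D)\bigr)\le\kappa\,e(D).
\]
\end{lemma}

{\it Proof.} The function $m(s,t)=\max(s,t,0)$ is subadditive. The curve ${\cal G}=\{(\log x,\log U'(x)):x>0\}$ has slopes in $[-\beta,-\alpha]$. So any two of its points satisfy $(s+t)-(s'+t')\le\kappa m(s-s',t-t')$. Define the McShane extension
\[
f_0(s,t)=\inf_{(s',t')\in{\cal G}}\bigl[s'+t'+\kappa m(s-s',t-t')\bigr].
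\]
It is finite and equals $s+t$ on ${\cal G}$. For all points, $f_0(s,t)-f_0(s',t')\le\kappa m(s-s',t-t')$. Put $f(s,t)=f_0(s,t+\log y^*)$.

Let $s=\log(X^D/X^*)$, $t=\log(y^*Y^D/Y^*)$ and $u=f(\log X^D,\log Y^D)-\log D^*$. Comparison with $(\log X^*,\log Y^*)\in{\cal G}$ gives
\[
\kappa\min(s,t,0)\le u\le\kappa\max(s,t,0).
\]
The function $k$ is convex and non-negative, and $k(0)=0$. Hence $k(u)\le\kappa(k(s)+k(t))$. By (\ref{FOC}), $\E D^*e^s\le y^*$. Also $\E D^*e^t=y^*\E X^*Y^D\le y^*$. Therefore
\[
\E D^*(k(s)+k(t))\le-\E D^*(s+t)=-\E D^*\log\frac D{D^*}+y^*\log\frac{\E D}{y^*}\le e(D).
\]
Both assertions follow. $\Box$

\medskip
For $B\ge2$, let $[x]_B$ be the point of $[1/B,B]$ nearest to $x$. Put $\Phi_U=[e^f]_B$.

\begin{lemma}\label{LInex}
For $0<\delta\le1/16$, there are $B\le\delta^{-C}$, $\eta\in[\delta^C,1/2]$ and an integer $m\le C\log(1/\delta)$, independent of $U$, with the following property. If $D_0=1,D_1,\dots,D_m$ are weights with values in $[1/B,B]$ and
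\[
\|D_{j+1}-\Phi_U(\log X^{D_j},\log Y^{D_j})\|_{L_2}\le\eta\qquad(j<m),
\]
then $e(D_m)\le\delta$.
\end{lemma}

{\it Proof.} For any $D>0$, the number $[D]_B$ either lies between $D$ and $D^*$ or equals $[D^*]_B$. Hence $e([D]_B)\le e(D)+e([D^*]_B)$. By (\ref{tails}),
\[
e([D^*]_B)\le1/B+\E\bigl(D^*\log D^*;\,D^*>B\bigr)\le CB^{-c}.
\]
If $D,D'$ take values in $[1/B,B]$ and $\|D-D'\|_{L_2}\le\eta$, then (\ref{tails}) and H\"older's inequality give
\[
|e(D)-e(D')|\le\E(1+BD^*)|D-D'|\le CB^2\eta^c.
\]
So $e(D_{j+1})\le\kappa e(D_j)+CB^{-c}+CB^2\eta^c$, while $e(1)\le C$. Choose $B$, then $\eta$, then $m$. $\Box$

\subsection{Near optimality of weights with a small range}

We now run this iteration for many investors at once. For a finite set $I$, give $\R^I$ the Euclidean norm $(|I|^{-1}\sum_ix_i^2)^{1/2}$. For a random vector $\xi\in\R^I$, put $\|\xi\|_q=(|I|^{-1}\sum_i\E|\xi_i|^q)^{1/q}$. Let $h(\xi,\eta)$ be the least $h\ge1$ such that $\|\xi-\xi'\|_2\le\eta$ for some $\xi'$ with at most $e^h$ values. By choosing the nearest value, we can take $\xi'$ to be a function of $\xi$. Thus adding independent Wiener processes to the probability space does not change $h(\xi,\eta)$.

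Given $B\ge2$, we write $\zeta\prec\xi$ if, for all $0<\eta\le1/2$,
\begin{equation}\label{prec}
h(\zeta,\eta)\le h\,(B/\eta)^C\LL(16hB/\eta)^C,\qquad\hbox{where }h=h\bigl(\xi,(\eta/B)^C\bigr).
\end{equation}
Here $C$ must not depend on $B$, the index sets, or the particular vectors. A bounded number of such estimates can be composed, and $B$ can be replaced by $(B/\eta)^C$, at the price of a larger $C$. The following rules hold.
\begin{itemize}
\item[(a)] If $\zeta_1,\zeta_2\prec\xi$ have the same index set, then $(\zeta_1,\zeta_2)\prec\xi$. If $F$ is non-random and $B^C$-Lipschitz, then $F(\xi)\prec\xi$.
\item[(b)] If $\|\xi\|_8\le B^C$, then any transform of $\xi$, any conditional expectation of $\xi$, and $(\xi_i^2)_{i\in I}$ are $\prec\xi$.
\item[(c)] If $\|\xi\|_8\le B^C$ and $\xi=\E\xi+\int z\,dW$, then the vector of quadratic variations $(\int_0^T|z_i|^2dt)_{i\in I}$ is $\prec\xi$.
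\end{itemize}

Rule (a) is immediate. For (b), project the approximation $\xi'$ onto a ball of radius $r=(B/\eta)^C$. The moment bound makes the additional error at most $\eta/4$. Transforms and conditional expectations are contractions for $\|\cdot\|_2$, so it suffices to treat $\xi'$. For a transform, apply Theorem \ref{ThT} to $\xi'/r$. A conditional expectation lies in the convex hull of the values of $\xi'$. By Maurey's sampling argument, every point of this hull is within $r/\sqrt k$ of an average of $k$ of these values. There are at most $e^{kh}$ such averages. For the square, use the $2r$-Lipschitz function $\min(x^2,r^2)$; the error is at most $\|\xi\|_8^4/r^2$.

For (c), let $W'$ be an independent copy of $W$. Then $\widetilde\xi=\int z\,dW'$ is a transform of $\xi$ with respect to $(W,W')$, and $\|\widetilde\xi\|_8\le C\|\xi\|_8$. We have $\int_0^T|z_i|^2dt=\E(\widetilde\xi_i^2|W)$, so three applications of (b) give (c).

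\begin{lemma}\label{LGate}
Let $D=(D_i)_{i\in I}$ be weights with values in $[1/B,B]$. Then $(\log X^{D_i},\log Y^{D_i})_{i\in I}\prec D$.
\end{lemma}

{\it Proof.} All operations act coordinatewise, and we omit $i$. Let $W=(w,\widehat w)$ and $M=\int dD(t)/D(t)$. Since $\qv M_T\le B^2\qv D_T$, we have $\|M(T)\|_8\le CB^2$. We first show that $\qv M_T\prec D$.

Let $\widetilde D(t)$ be obtained from $D(t)$ by replacing $dW$ with $dW'$, as in (c). Then $\qv{\widetilde D}=\qv D$, and these two martingales are orthogonal. The function $e^{-sx}\cos(sy)$ is harmonic. So, for $s>0$, the process $K_s(t)=e^{-sD(t)}\cos(s\widetilde D(t))$ is a martingale bounded by one, and
\[
\qv{K_s}_T=s^2\int_0^Te^{-2sD(t)}d\qv D_t.
\]
We have $x^{-2}=\int_0^\infty4se^{-2sx}ds$. Take a Riemann sum with nodes $s_j=js_1$, $j\le r$, whose error on $[1/B,B]$ is at most $c\eta/B^2$. This is possible with $r,1/s_1\le(B/\eta)^C$ and $s_1\le1$. Since $\|\qv D_T\|_2\le CB^2$,
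\[
\Bigl\|\qv M_T-\sum_{j=1}^r\frac4j\qv{K_{s_j}}_T\Bigr\|_2\le\eta/2.
\]
The family $K_{s_j}(T)$, indexed by $I\times\{1,\dots,r\}$, is a $(B/\eta)^C$-Lipschitz function of $(D,\widetilde D(T))\prec D$. Apply (c) to the whole family, and then (a) to the sum over $j$. This proves that $\qv M_T\prec D$.

Next, $M(T)=\log D-\log\E D+\qv M_T/2\prec D$. The integral $\int_0^Tz^\top dw$ is a transform of $M(T)$. So this integral and $\int_0^T|z|^2dt$ are $\prec D$. The scalar $\log Z$ has a fourth moment bounded in terms of $\Lambda$, so $h(\log Z,\eta)\le C/\eta$. The assertion follows from (\ref{XD}) and $X^DY^D=D/\E D$. $\Box$

\begin{lemma}\label{LScen}
Let $0<\delta\le1/16$ and $\lambda=\log(1/\delta)$, and take $B$ from Lemma \ref{LInex}. There is an $\F_T$-measurable variable $J$ with at most $e^h$ values, where $\log h\le C\lambda^2\log\lambda$, with the following property. For every $U\in\U(\alpha,\beta)$, some function $D$ of $J$ with values in $[1/B,B]$ satisfies $e(D)\le\delta$.
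\end{lemma}

{\it Proof.} Take $\eta$ and $m$ from Lemma \ref{LInex}. For weights in $[1/B,B]$, the $L_2$ norms of $\log X^D$ and $\log Y^D$ are at most $CB^4$. So this pair lies in a fixed square of side $\delta^{-C}$, except with probability at most $(\eta/4B)^2$. The functions $\Phi_U$ are $B$-Lipschitz and bounded by $B$. On the square, they have a uniform $\eta/4$-net $I_0$, chosen among them, with $\log|I_0|\le\delta^{-C}$. Thus, for each $U$, there is $\Phi\in I_0$ such that
\begin{equation}\label{net}
\|(\Phi-\Phi_U)(\log X^D,\log Y^D)\|_{L_2}\le\eta/2\qquad\hbox{for all weights }D\hbox{ in }[1/B,B].
\end{equation}

Let $I\subset I_0$ be non-empty. We construct vectors $D_j=(D_{j,\Phi})_{\Phi\in I}$ with at most $e^{h_j}$ values, starting from $D_0=1$ and $h_0=1$. Given $D_j$, let $D_{j+1}$ approximate
\[
\bigl(\Phi(\log X^{D_{j,\Phi}},\log Y^{D_{j,\Phi}})\bigr)_{\Phi\in I}
\]
within $\eta/(4\sqrt m)$ in $\|\cdot\|_2$. We may clip its coordinates to $[1/B,B]$. By Lemma \ref{LGate} and rule (a), we can achieve $h_{j+1}\le h_j\delta^{-C}\LL(16h_j/\delta)^C$. Let $x=\max_{j\le m}\log(16h_j/\delta)$. Summing over $m\le C\lambda$ steps gives
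\[
x\le C\lambda^2+C\lambda\sqrt{x\log x},
\]
and hence $x\le C\lambda^2\log\lambda$.

By Markov's inequality, for at least half of the $\Phi\in I$, all $m$ errors in the coordinate $\Phi$ are at most $\eta/2$ in $L_2$. Start with $I=I_0$, remove these indices, and repeat the construction for the remaining ones. After at most $1+\log_2|I_0|\le\delta^{-C}$ rounds, none is left. Let $J$ be the list of the vectors $D_m$ from all rounds. Its range has the stated size. The assertion follows from (\ref{net}) and Lemma \ref{LInex}. $\Box$

\subsection{The proof of Theorem \ref{ThUp}}\label{SUp}

Take $J$, $h$ and $B$ from Lemma \ref{LScen}, and define $\Gamma$ by (\ref{Fisher}). Note that $\varphi_j=0$ almost everywhere on $\{p_j=0\}$. Apply It\^o's formula to $\sum_j(p_j+s)\log(p_j+s)$ and let $s\downarrow0$. This gives
\[
\E\int_0^T\tr\Gamma(t)\,dt\le2H(J)\le2h.
\]
Let $r=\lceil2B^4h/\delta\rceil$. We may assume that $r<n$, since otherwise the stocks themselves can serve as funds. Choose, measurably, orthonormal eigenvectors $v_1(t),\dots,v_r(t)$ for the $r$ largest eigenvalues of $\Gamma(t)$. The funds are $(\sigma^\top)^{-1}\theta$ and $(\sigma^\top)^{-1}v_i$, $i\le r$. They do not depend on $U$.

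Fix $U$, and let $D=d(J)$ be its weight from Lemma \ref{LScen}. Then $D(t)z(t)=\sum_jd(j)\varphi_j(t)$. For a unit vector $v$ orthogonal to all $v_i$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_jd(j)\varphi_j^\top v\Bigr)^2\le\Bigl(\sum_jp_jd(j)^2\Bigr)v^\top\Gamma v\le B^2\tr\Gamma/r.
\]
So the component $z^\perp$ of $z$ orthogonal to the $v_i$ satisfies $\E\int_0^T|z^\perp|^2dt\le2B^4h/r\le\delta$.

The strategy $\sigma^\top\pi=X(t)(\theta+z-z^\perp)$ uses only our funds. Its terminal wealth $X'$ satisfies
\[
\log(X^D/X')=\int_0^T(z^\perp)^\top dw-\frac12\int_0^T|z^\perp|^2dt,
\]
so $\E|\log(X^D/X')|\le2\sqrt\delta$. By Lemma \ref{LIter} and (\ref{tails}),
\[
\P\bigl(|\log(X^D/X^*)|>\e/2\bigr)\le\P(D^*<\sqrt\delta)+C\sqrt\delta/\e^2\le C\delta^c/\e^2.
\]
Hence the event $A=\{X'<e^{-\e}X^*\}$ has probability at most $C\delta^c/\e^2$.

Now keep the amount $\e$ in the bank account, which gives the wealth $X''=\e+(1-\e)X'$. Outside $A$, we have $X''\ge(1-2\e)X^*$, and so
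\[
U(X^*)-U(X'')\le2\e(1-2\e)^{-\beta}D^*\le C\e D^*.
\]
On $A$, this difference is at most $U(X^*)-U(\e)\le2(X^*)^{1-\alpha}+\e^{-\beta}$. By (\ref{mom}) and H\"older's inequality,
\[
\E U(X^*)-\E U(X'')\le C\e+C\e^{-\beta}\P(A)^c.
\]
For $\delta=\e^{C'}$ with $C'$ large, this is at most $C\e$. The number of funds is $r+1$, which has the stated size. Replacing $\e$ by $\e/C$ completes the proof. $\Box$

\begin{remark}{\rm
Setting $\theta+z-z^\perp$ to zero where its norm exceeds a large constant changes $X'$ arbitrarily little in probability. So, if $\sigma^{-1}$ is bounded, the near optimal strategies can be chosen with bounded $\pi/X$, as required in Dokuchaev (2011).}
\end{remark}

\subsection{The proof of Theorem \ref{ThLow}}

The notation of this subsection is independent of the preceding ones. We build a binary tree of fair lotteries in which each of $2^j$ investors stakes almost everything on a different path. The prospects at the end of each path are then tied to a separate stock, which the corresponding investor wants to hold. The alternation of two kinds of averaging is modelled on the staircase laminates of Faraco (2003).

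\subsubsection*{Curves and lotteries}
We choose, in this order, a small $q\in(0,1/100)$, a large $K$, a large $S$, and a small $\gamma\le1/2$. None of them depends on the depth $j$. Put $\kappa=1+q$ and $\ell=S^{3/2}$.

A {\em curve} is a $C^1$ function $G:\R\to\R$ with $1/\kappa\le G'\le\kappa$. Its inverse is denoted by $g$. It assigns the marginal utility $e^{-\gamma s}$ to the wealth $e^t$, where $t=G(s)$. We call $t-s$ the {\em level} of the curve at this point. Our utilities have curves
\[
G_U(s)=s+F(s),\qquad0\le F\le K,\quad|F'|\le q/2,\quad F(0)=0.
\]
Their relative risk aversion is $\gamma g_U'$. So they belong to $\U(\alpha,2\alpha)$ with $\alpha=\gamma/\sqrt2$.

A lottery with probabilities $p_i$ is read from the increment of a Wiener process over a time interval on which $\theta=0$. It is {\em hedgeable} if the process is $w_1$, and {\em non-hedgeable} if it is $\widehat w$. Given the curves $G_i$ after the outcomes, define the curve before the lottery by
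\begin{equation}\label{lot}
e^{G(s)}=\sum_ip_ie^{G_i(s)}\ \ \hbox{(hedgeable)},\qquad e^{-\gamma g(t)}=\sum_ip_ie^{-\gamma g_i(t)}\ \ \hbox{(non-hedgeable)}.
\end{equation}
In the first case, $s$ is kept fixed and the wealth is spread over the outcomes. In the second case, the wealth is kept fixed.

A {\em premium of size $S$} is a final period with constant $\theta$ and $\int|\theta|^2dt=\gamma^2S^2$. With a standard normal $\chi$, its curve is given by
\[
e^{G(s)}=\E\bigl[Z\exp G_U(s-\gamma^{-1}\log Z)\bigr]=e^{s+(1-\gamma)S^2/2}\,\E\exp F\bigl(s+(1-\gamma/2)S^2+S\chi\bigr).
\]
By {\em cash} we mean that $\theta=0$ until $T$; its curve is $G_U$. In all these formulas, the derivative of $G$ or $g$ is a weighted average of the corresponding later derivatives. So the results are curves.

Put $L=(1-\gamma)S^2/2$, $o_0=(1-\gamma/2)S^2$ and $o_1=o_0+\ell/2$. Define $S_1>S$ by $o_1=(1-\gamma/2)S_1^2$. {\em Exit 0} is a premium of size $S$. {\em Exit 1} is a hedgeable lottery that gives a premium of size $S_1$ with probability $p$, and cash otherwise, where $pe^{(1-\gamma)S_1^2/2}+1-p=e^L$. The level of exit $b$ at $s$ is
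\begin{equation}\label{exit}
L+\log\int e^{F(s+z)}m_b(dz)\in[L,L+K].
\end{equation}
Here $m_0=N(o_0,S^2)$, and $m_1$ is a mixture of $N(o_1,S_1^2)$ and an atom at zero of mass at most $e^{-L}$. As $S\to\infty$, the $m_b$-mass of $[o_b-\ell/32,o_b+\ell/32]$ tends to one, uniformly in $\gamma$.

\subsubsection*{The tree}
The nodes are the binary words of length at most $j$.
\begin{itemize}
\item At a node of length less than $j$, a hedgeable lottery leads to branch $0$ or branch $1$, with probability $e^{-\ell}$ each, and to cash otherwise.
\item On branch $b$, a non-hedgeable lottery leads to exit $b$ with probability $q$, and to the child node $b$ otherwise.
\item At a leaf $v$, a hedgeable lottery leads to cash with probability $\delta_v$, and to exit 0 otherwise. Here $0\le\delta_v\le\delta:=\kappa^{-5j}$, and $j$ is large.
\end{itemize}

All nodes and branches have levels in $[L-\ell/q,L+K]$. Indeed, this holds at the leaves, and (\ref{lot}) preserves the upper bound. By Jensen's inequality, the level of a branch is at least $qL+(1-q)(L-\ell/q)=L-\ell/q+\ell$. Passing to its node lowers the level by at most $\ell$.

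Take $S$ so large that $L-\ell/q-K\ge\log(1/q)$. Consider an internal node entered with log-wealth $t$, and let $t_0,t_1$ be the resulting log-wealths on the branches. The shares of wealth spent on the branches are $\rho_b=e^{t_b-t-\ell}$. The share spent on cash is at most $q$. Hence
\begin{equation}\label{share}
1-q\le\rho_0+\rho_1\le1,\qquad t+\ell-1\le\max(t_0,t_1)\le t+\ell.
\end{equation}
Take $\gamma$ so small that $e^{\gamma(\ell/q+K)}\le2$. In each non-hedgeable lottery, the partial derivative of $g(t)$ with respect to $g_{\rm exit}(t)$ then lies in $[q/2,2q]$. The partial derivative with respect to $g_{\rm child}(t)$ is at least $1-2q$.

\subsubsection*{An investor for each leaf}
Fix a leaf $v=(v_1,\dots,v_j)$, and suppose first that all the parameters $\delta_{v'}$ vanish. Let $\phi:\R\to[0,1]$ be smooth, equal to one on $[-1/16,1/16]$, and zero outside $[-1/8,1/8]$. For a sequence $\tau$ with $\tau_0=0$ and $\tau_i-\tau_{i-1}\in[\ell-1,\ell]$, put
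\[
F(s)=K\sum_{i=1}^j\phi\bigl((s-\tau_i+L-o_{v_i})/\ell\bigr).
\]
The $2j$ points $\tau_i-L+o_b$ exceed $\ell$ and are at least $\ell/2-1$ apart. So $F$ has the required properties when $S$ is large.

All nodes of the same length now have the same curve. Start at the root with log-wealth zero, and always follow the branch with the larger wealth. By (\ref{share}), the successive log-wealths form a sequence of the same kind as $\tau$, and they depend continuously on $\tau$. By Brouwer's theorem, we can choose $\tau$ equal to this sequence. This defines the utility $U_v$.

At log-wealth $\tau_i$, the $s$-coordinate of either exit is within $K$ of $\tau_i-L$. By (\ref{exit}), for large $S$, exit $v_i$ has level at least $L+K-1$ there, and the other exit has level at most $L+1$. Hence the inverse curves of the two branches at step $i$ satisfy
\[
g_{1-v_i}(\tau_i)-g_{v_i}(\tau_i)\ge q(K-2)/2.
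\]
Also $g_0(t_0)=g_1(t_1)$ and $\max(t_0,t_1)=\tau_i$. It follows that $t_{v_i}=\tau_i$ and $t_{v_i}-t_{1-v_i}\ge q(K-2)/(2\kappa)$. Choose $K$ so that this is at least $\log(1/q)$. Then the investor spends a share of at least $1-2q$ on the path to $v$ at every step.

Now allow any $\delta_{v'}\in[0,\delta]$. The leaf curves move by at most $2\delta$. A hedgeable lottery does not increase the uniform change of $G$, and a non-hedgeable one does not increase that of $g$. These two changes differ by a factor of at most $\kappa$. So all curves and their inverses move by at most $\delta'=2\kappa^{2j+1}\delta$.

Enter the root with a log-wealth in $[-2\delta',2\delta']$. Along the path to $v$, the deviations $d_i$ of the log-wealth from $\tau_i$ satisfy $d_i\le\kappa^2d_{i-1}+3\delta'$. Hence $d_i\le(3j+2)\kappa^{2j}\delta'\le q/2$ for large $j$. The shares along this path remain at least $(1-2q)e^{-q}\ge1-3q$.

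Let $\partial=-\partial/\partial\delta_v$, taken at fixed $s$. At the leaf $v$, we have $\partial G\ge1-q$. Differentiating (\ref{lot}) along the path gives
\[
\partial G_{\rm branch}\ge(1-2q)\kappa^{-2}\,\partial G_{\rm child},\qquad\partial G_{\rm node}\ge(1-3q)\,\partial G_{\rm branch}.
\]
With $\lambda=1-7q$, we conclude that
\begin{equation}\label{sens}
\partial G_{\rm root}(s)\ge\lambda^{j+1}\qquad\hbox{whenever }|G_{\rm root}(s)|\le2\delta'.
\end{equation}

\subsubsection*{The market}
Let $n=2^j$, index the stocks by the leaves, and take $\sigma=I$ and $N=1$. Put $T_1=T/3$, let $\theta=0$ on $[0,2T_1]$, and set
\[
\delta_v=\delta\,\Ind_{\{w_v(T_1)<0\}}.
\]
Run the lotteries on successive subintervals of $[T_1,2T_1]$. Use $[2T_1,T]$ for the premium, if one is reached. For small $\gamma$, we have $|\theta|^2\le3\gamma^2S_1^2/T\le\Lambda/T$. From now on, constants may depend on everything except $j$, $v$ and $\e$.

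Fix $U=U_v$. Given a wealth $x>0$ at $T_1$, the curves prescribe a wealth and a marginal utility at each later stage. The wealth $X^x$ is attainable, since it changes only in the hedgeable lotteries and the premium period, at fair prices. The marginal utility extends to a positive martingale $Y^x$. This martingale is constant during hedgeable lotteries, is driven by $\widehat w$ during the others, and follows the state price density in the last period. So $XY^x$ is a supermartingale for every admissible $X$, $X^xY^x$ is a martingale, and $Y^x(T)=U'(X^x(T))$. Put $u(x)=\E(U(X^x(T))|\F_{T_1})$. By concavity of $U$,
\[
\E(U(X(T))|\F_{T_1})\le u(x)+e^{-\gamma g_{\rm root}(\log x)}(X(T_1)-x)\qquad\hbox{for all }x>0.
\]
Thus $u$ is the conditional value function, and $u'(x)=e^{-\gamma g_{\rm root}(\log x)}$. Since the levels are positive, $-u''\ge c$ on $[1/4,4]$.

Choose the constant $s_0$ so that $X^*(T_1)=\exp G_{\rm root}(s_0)$ has mean one. This wealth is attainable, and it is optimal because $u'(X^*(T_1))$ is constant. As the $\delta_{v'}$ range over $[0,\delta]$, the value $G_{\rm root}(s_0)$ stays in an interval of length $2\delta'$, which contains zero. So $X^*(T_1)\in[1/2,2]$, and (\ref{sens}) applies throughout this range. Changing the sign of $w_v(T_1)$ from negative to positive raises $X^*(T_1)$ by at least $\delta\lambda^{j+1}/2\ge\lambda^{2j+1}/2$. Hence
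\begin{equation}\label{corr}
\E X^*(T_1)w_v(T_1)\ge c\lambda^{2j}.
\end{equation}

\subsubsection*{Counting the funds}
Suppose that $\mu$ funds give a loss of at most $\e\le1$. For $U_v$, choose a strategy in these funds with loss at most $2\e$, and let $X$ be its wealth. Put $\Delta=X(T_1)-X^*(T_1)$. Since $\E\Delta\le0$ and $u'(X^*(T_1))$ is constant, the bound on $u''$ gives $c\,\E\min(\Delta^2,|\Delta|)\le2\e$. So $\E|\Delta|\le C\sqrt\e$.

Let $\vartheta$ be the first time at which $X=3$, or $T_1$ if this is earlier. On $[0,T_1]$, $X^*$ is a martingale in $[1/2,2]$ and $X$ is a supermartingale, so $(X^*-X)^+$ is a submartingale. Both $X(\vartheta)$ and $X^*(\vartheta)$ have mean one. Hence
\[
\E|X(\vartheta)-X^*(T_1)|\le3\E|X(\vartheta)-X^*(\vartheta)|=6\E(X^*(\vartheta)-X(\vartheta))^+\le C\sqrt\e.
\]
The variables on the left are bounded, so their $L_2$ distance is at most $C\e^{1/4}$.

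Suppose that $\e\le c_1\lambda^{8j}$ with $c_1$ small. Then (\ref{corr}) also holds for $X(\vartheta)$, with $c/2$ in place of $c$. Let $\pi^v$ be the strategy stopped at $\vartheta$, and let $e_v$ be the $v$th basis vector. By the It\^o isometry,
\[
\E\int_0^{T_1}\ip{\pi^v}{e_v}dt\ge c\lambda^{2j},\qquad\E\int_0^{T_1}|\pi^v|^2dt\le4.
\]
Let $\Pi(t)$ be the orthogonal projection onto the span of the funds. Then $\ip{\pi^v}{e_v}=\ip{\pi^v}{\Pi e_v}$ and $\sum_v|\Pi e_v|^2\le\mu$. Summing over $v$ and using the Cauchy--Schwarz inequality, we get $cn\lambda^{2j}\le\sqrt{4n\mu T_1}$. That is,
\[
\mu\ge c\,(2\lambda^4)^j.
\]
Given a small $\e$, take the largest $j$ with $\e\le c_1\lambda^{8j}$. If $q$ was chosen so small that $\log(2\lambda^4)>8A\log(1/\lambda)$, then $\mu\ge\e^{-A}$ for all sufficiently small $\e$. Every sufficiently small $\gamma=\sqrt2\alpha$ is allowed in the construction. $\Box$

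\section{Conclusion}

In a Brownian market satisfying (\ref{Lam}), investors with relative risk aversion in a fixed range $[\alpha,\beta]$ can be served, up to a loss $\e$, by quasi-polynomially many funds. The numbers of stocks and factors play no role in this bound. A polynomial bound with one exponent for all ranges is impossible.

The two bounds do not match. We have not decided whether $\mu(\e)\le\e^{-C}$ holds with an exponent depending on $(\alpha,\beta,\Lambda)$, and the lower bound is proved only for small risk aversion. The upper bound uses the continuity of all martingales, and it makes no claim about the cost of computing the funds.

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balter, A.G., and Schweizer, N. (2021). Robust decisions for heterogeneous agents via certainty equivalents. arXiv:2106.13059.

Cass, D., and Stiglitz, J.E. (1970). The structure of investor preferences and asset returns, and separability in portfolio allocation. {\em Journal of Economic Theory} {\bf 2}, 122--160.

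Cover, T.M. (1984). An algorithm for maximizing expected log investment return. {\em IEEE Transactions on Information Theory} {\bf 30}, 369--373.

Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488 (revised 2014).

Dokuchaev, N. (2014). Mutual Fund Theorem for continuous time markets with random coefficients. {\em Theory and Decision} {\bf 76}, 179--199.

Dybvig, P., and Liu, F. (2018). On investor preferences and mutual fund separation. {\em Journal of Economic Theory} {\bf 174}, 224--260.

Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. {\em Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire} {\bf 20}, 889--909.

Framstad, N.C. (2026). Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

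Franke, G., and Graf, F. (2011). Does portfolio optimization pay? Working Paper 2011-19, University of Konstanz.

Khanna, A., and Kulldorff, M. (1999). A generalization of the mutual fund theorem. {\em Finance and Stochastics} {\bf 3}, 167--185.

Kramkov, D., and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. {\em Annals of Applied Probability} {\bf 9}, 904--950.

Kramkov, D., and S\^{\i}rbu, M. (2006). On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. {\em Annals of Applied Probability} {\bf 16}, 1352--1384.

Ledoux, M., and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer, Berlin.

Merton, R.C. (1971). Optimum consumption and portfolio rules in a continuous-time model. {\em Journal of Economic Theory} {\bf 3}, 373--413.

Merton, R.C. (1973). An intertemporal capital asset pricing model. {\em Econometrica} {\bf 41}, 867--887.

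Milman, V.D., and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. {\em Advances in Mathematics} {\bf 152}, 314--335.

Nesterov, Yu., and Nemirovskii, A. (1994). {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, Philadelphia.

Pisier, G. (1989). {\em The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Scientiarum Mathematicarum} {\bf 34}, 335--343.

Schachermayer, W., S\^{\i}rbu, M., and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? {\em Finance and Stochastics} {\bf 13}, 49--77.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\em Geometric and Functional Analysis} {\bf 6}, 587--600.

\end{document}
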